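# Accelerating Minibatch Discover and SAGA: With Constant Hyperparameters, Two Momenta Beat One

Claude

*Autonomous unpublished manuscript*

## Abstract

Discover (Tondji et al., 2021) removes between-cluster variance by storing one gradient estimate per cluster, and its authors propose pairing it with momentum optimizers. We determine how fast such a pairing can be when the unbiased Discover estimator, which includes that of SAGA, drives an optimizer with $k$ momentum buffers and constant hyperparameters. We measure the worst-case mean-square linear rate on smooth, strongly convex problems without in-cluster noise. Let $B$ be the batch size, $p$ the smallest cluster probability and $\kappa\ge B^{3/2}/p$ the condition number. Up to absolute constants, the best rate is $\min\{1,B^{3/4}\sqrt p\}/\sqrt\kappa$ with one momentum and $\min\{1,B\sqrt p\}/\sqrt\kappa$ with two or more. The one-momentum lower bound uses scalar quadratics and covers every constant tuning of Heavy Ball, Nesterov's method and Quasi Hyperbolic Momentum. The matching upper bounds hold for nonquadratic losses and extend to in-cluster noise, with an error floor free of between-cluster variance.

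## 1. Introduction

Suppose that data come from $N\ge2$ clusters with known probabilities $p_n>0$, and that cluster $n$ has distribution $\mathbb P_n$ and risk $\ell_n$. The task is to find

$$\theta^*=\arg\min_\theta F(\theta),\qquad F(\theta)=\sum_{n=1}^N p_n\ell_n(\theta).$$

Write $p=\min_n p_n$. The risks are $\delta$-smooth and $\nu$-strongly convex, and $\kappa=\delta/\nu>1$.

In round $t$ the learner fixes $\theta_t$. It then receives $B$ independent examples $x_1,\dots,x_B$ from the mixture, with cluster labels $n_1,\dots,n_B$ and gradients $g(x_i,\theta_t)$. Discover (Tondji et al., 2021), a minibatch extension of COVER (Yuan et al., 2019), keeps a table $m_t^1,\dots,m_t^N$, initially zero, and forms

$$v_t=\frac1B\sum_{i=1}^B\big(g(x_i,\theta_t)-m_t^{n_i}\big)+\sum_{n=1}^Np_nm_t^n. \tag{1}$$

Each cluster present in the batch is then updated with a weight $\alpha_n\in(0,1]$:

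$$m_{t+1}^n=(1-\alpha_n)m_t^n+\alpha_n\operatorname{mean}\{g(x_i,\theta_t):n_i=n\}. \tag{2}$$

The other entries do not change. With one example per cluster and $\alpha_n=1$, this is the SAGA estimator (Defazio et al., 2014), sampled with replacement.

For the step $\theta_{t+1}=\theta_t-\mu v_t$, Tondji et al. give a mean-square contraction factor $1-\rho$ with $\rho\le\min\{1/(3\kappa^2),p/6\}$, however large the batch. They also propose combining the table with momentum optimizers, but do not analyze the combinations. We ask how far momentum can improve the rate, and how many buffers this takes.

**Our results, all for constant hyperparameters and mean-square error, are as follows.**

- **One momentum cannot make full use of a minibatch.** If $\kappa\ge B^{3/2}/p$, every one-momentum method driven by (1) has worst-case rate $O(B^{3/4}\sqrt{p/\kappa})$. For equally likely clusters, $\kappa\ge N\sqrt B$ suffices (Theorem 1).
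- **Two momenta are optimal.** Without in-cluster noise, two buffers with positive weights attain the order $\min\{Bp,\,B\sqrt{p/\kappa},\,1/\sqrt\kappa\}$, for every batch size and cluster distribution. More buffers gain at most a constant factor. The same analysis shows that the exponent $3/4$ above is exact (Theorem 2 and Corollary 1).

For example, take equally likely clusters without in-cluster noise, with $B\le\sqrt N$ and $\kappa\ge N\sqrt B$. The optimal number $B/\rho$ of gradients per constant-factor error reduction is then

$$\Theta\big(B^{1/4}\sqrt{N\kappa}\big)\ \text{ with one momentum},\qquad \Theta\big(\sqrt{N\kappa}\big)\ \text{ with two or more}.$$

Section 2 describes the optimizers and earlier work. Section 3 gives the lower bounds and Section 4 the matching algorithms. The proofs are in the appendix.

## 2. Momentum and Acceleration in Variance Reduction

**Methods with $k$ momenta.** We study the update

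$$M_t^j=\beta_jM_{t-1}^j+(1-\beta_j)v_t,\qquad \theta_{t+1}=\theta_t-\mu_0v_t-\sum_{j=1}^k\mu_jM_t^j, \tag{3}$$

with $M_{-1}^j=0$ and real constants $\beta_j,\mu_j$. The count $k$ excludes the table. Sums of several momenta appear in Aggregated Momentum (Lucas et al., 2019) and AdEMAMix (Pagliardini et al., 2024). Morwani et al. (2025) find experimentally that a single buffer can match AdEMAMix. Yarotsky and Velikanov (2024) analyze multi-buffer SGD for least squares.

**One-momentum methods.** For $k=1$, rule (3) is Quasi Hyperbolic Momentum (QHM; Ma and Yarats, 2019). It is a special case of

$$\theta_{t+1}=\theta_t+\beta(\theta_t-\theta_{t-1})-\eta v_t-\zeta(v_t-v_{t-1}),\qquad \theta_{-1}=\theta_0,\ v_{-1}=0, \tag{4}$$

with $\eta=(1-\beta)(\mu_0+\mu_1)$ and $\zeta=\beta\mu_0$. Our lower bound covers all real $(\beta,\eta,\zeta)$. This includes the query sequences of Heavy Ball, Nesterov's constant-step method and Triple Momentum (Van Scoy et al., 2018).

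**Accelerated variance reduction.** For finite sums, the complexity $(N+\sqrt{N\kappa})\log(1/\varepsilon)$ is optimal (Woodworth and Srebro, 2016; Lan and Zhou, 2018a). Katyusha attains it with linear minibatch speedup up to $B=\sqrt N$, using full-gradient snapshots (Allen-Zhu, 2018). Kulunchakov and Mairal (2020) extend snapshot-based acceleration to noisy components. The table-based methods RGEM (Lan and Zhou, 2018b) and SSNM (Zhou et al., 2019) evaluate each component at a point that depends on its index. None of these methods is driven by (1).

The closest results are those of Driggs et al. (2022) and Valls et al. (2022), who combine the SAGA estimator with Nesterov-type momentum. For large $\kappa$, the rate of Driggs et al. has order $\min\{1,B^{3/2}/N\}/\sqrt\kappa$. It reaches the full-gradient order $1/\sqrt\kappa$ at $B\asymp N^{2/3}$. Our results show that no constant tuning of (4) reaches that order with a batch of smaller order, whereas two momenta reach it at $B\asymp\sqrt N$.

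**Lower bounds for momentum.** Kidambi et al. (2018), Assran and Rabbat (2020) and Morwani et al. (2026) prove limitations of particular momentum methods driven by ordinary stochastic gradients. We know of no earlier separation between one and two momenta for a variance-reduced estimator. Our argument uses the classical frequency-domain approach to mean-square stability (Willems and Blankenship, 1971). The additional difficulty is that the noise of (1) depends on a random table that is correlated with the whole trajectory.

## 3. The Cost of Stale Cluster Gradients

**Gradient noise with a table.** Parameters lie in a real Hilbert space. Write $g_n=\nabla\ell_n$ and $g=\nabla F$, and let $\mathbb E_t$ denote expectation given the batches before round $t$. Sample gradients are unbiased within each cluster. Set

$$\sigma_n^2(\theta)=\mathbb E_{x\sim\mathbb P_n}\|g(x,\theta)-g_n(\theta)\|^2,\qquad \sigma^2(\theta)=\sum_np_n\sigma_n^2(\theta).$$

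Let $\xi_t=v_t-g(\theta_t)$ and $d_t^n=g_n(\theta_t)-m_t^n$. Since the examples are independent, $\mathbb E_t\xi_t=0$ and

$$B\,\mathbb E_t\|\xi_t\|^2=\sigma^2(\theta_t)+\sum_{n<n'}p_np_{n'}\|d_t^n-d_t^{n'}\|^2\le\sigma^2(\theta_t)+\sum_np_n\|d^n_t\|^2. \tag{5}$$

Cluster $n$ appears in a batch with probability $\pi_n=1-(1-p_n)^B$. Its *refresh rate* is $a_n=\alpha_n\pi_n\le Bp_n$, and we put $a=\min_na_n$.

**Worst-case rates.** Fix $(p_n)$, $B$, $\nu$ and $\delta$. All hyperparameters, including the $\alpha_n$, may depend on these quantities. A method *has rate* $\rho\in(0,1)$ if

$$\mathbb E\|\theta_t-\theta^*\|^2=O\big((1-\rho)^t\big)$$

for every $\theta_0$ and every problem with $\sigma^2\equiv0$ whose cluster risks are $\delta$-smooth and $\nu$-strongly convex. The implied constant may depend on the problem and on $\theta_0$. Let $\rho_k$ be the supremum of the rates attained by (1)–(3) with $k$ momenta.

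The following benchmark adapts the chain arguments of Nesterov (2004) and Lan and Zhou (2018a). It is the only place where we use infinite dimension.

**Proposition 1.** *For every $k$, we have $\rho_k\le4\min\{Bp,\,B\sqrt{p/\kappa},\,1/\sqrt\kappa\}$.*

**Stability with one momentum.** For the rest of this section, rescale so that $\delta=1$ and $\nu=1/\kappa$. Associate with (4) the quantities

$$\Gamma(x)=\eta x+\zeta(x-1),\qquad \chi_\lambda(x)=(x-1)(x-\beta)+\lambda\Gamma(x),\qquad D_\lambda=1-\beta+\lambda\zeta.$$

Here $\chi_\lambda$ is the characteristic polynomial at curvature $\lambda$, and $D_\lambda$ measures its damping. If $\Gamma(\beta)=0$, the parameters $(0,\eta+\zeta,0)$ generate the same iterates. We therefore assume that $\beta=0$ or $\Gamma(\beta)\ne0$.

**Lemma 1** (necessary tuning). *Suppose that (4), driven by (1)–(2), has rate $\rho$. Then for every $\lambda\in[\nu,1]$ the roots of $\chi_\lambda$ have modulus at most $\sqrt{1-\rho}$, and*

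$$0<\eta<4,\qquad 0<D_\lambda<2,\qquad \rho\le D_\nu\le\frac{4\eta}{\kappa\rho},\qquad \rho\le2a.$$

A fast method thus needs $\eta\ge\kappa\rho^2/4$. The next lemma limits $\eta$, because motion makes the table stale and the resulting noise causes further motion.

**Lemma 2** (noise feedback). *Suppose in addition that $\rho\kappa\ge100$. Let $S$ be a set of clusters of total probability $q\in(0,1/2]$, with $Bp_n\le A$ for all $n\in S$. Then, for $\lambda=q+(1-q)\nu$,*

$$q\eta^2\le16B\,D_\lambda\big(A^2+AD_\lambda+\lambda\eta\big).$$

The hard problem is scalar: $\ell_n(\theta)=\theta^2/2$ for $n\in S$, and $\ell_n(\theta)=\nu\theta^2/2$ otherwise.

**Theorem 1.** *Assume that $\kappa\ge B^{3/2}/p$, or that all $p_n=1/N$ and $\kappa\ge N\sqrt B$. For any real $\beta,\eta,\zeta$ and any $\alpha_n\in(0,1]$, every rate $\rho$ of the method (1), (2), (4) satisfies*

$$\rho\le400\,B^{3/4}\sqrt{p/\kappa}.$$

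**Remark.** Informally, the obstruction is that $D_\lambda$ is affine in $\lambda$ and less than $2$ at $\lambda=1$. At curvature $\lambda\approx p$, one momentum therefore adds only $O(p)$ to the damping $D_\nu$, even though the table can refresh at a rate of order $Bp$. The next section adds a second momentum on the time scale of the table.

## 4. Accelerated Discover Algorithms

We use the three-point coupling of Katyusha (Allen-Zhu, 2018; see also Kovalev et al., 2020), with the snapshot replaced by an exponential average $y_t$. No gradient is evaluated at $y_t$.

> **Algorithm 1: Discover with $k\in\{1,2\}$ momenta**
>
> **Input:** $\theta_0$ and a target rate $0<\rho\le a/8$.
>
> If $k=1$, set $w=1$ and $r=\frac12\min\{1,a\sqrt B\}$. If $k=2$, set $w=\frac12$ and $r=a/4$.
>
> Set $\tau=wr+1-w$ and $h=2\rho^2/(\nu\tau)$.
>
> Set $c_z=\rho(1-\rho)$, $c_y=w(r-\rho)$ and $c_u=(1-w)(1-\rho)$.
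>
> Initialize $z_0=y_0=u_0=\theta_0$. For $t=0,1,\dots$, compute $v_t$ by (1), update the table by (2), and set
>
> $$\begin{aligned}z_{t+1}&=(1-\rho)z_t+\rho\theta_t-(2\rho/\nu)v_t,\\ u_{t+1}&=\theta_t-hv_t,\\ y_{t+1}&=(1-r)y_t+ru_{t+1},\\ \theta_{t+1}&=\frac{c_zz_{t+1}+c_yy_{t+1}+c_uu_{t+1}}{c_z+c_y+c_u}.\end{aligned}$$

**Lemma 3** (momentum form). *The iterates of Algorithm 1 satisfy (3) with $k$ momenta, all $\beta_j\in(0,1)$ and all $\mu_j>0$.*

The main step is to compare the table with exponential averages of exact cluster gradients. These averages are used only in the analysis:

$$b_{t+1}^n=(1-r)b_t^n+r\,g_n(u_{t+1}),\qquad \Phi_{t+1}=(1-r)\Phi_t+rF(u_{t+1}),$$

with $b_0^n=g_n(\theta_0)$ and $\Phi_0=F(\theta_0)$. Define

$$\Delta_t^n=g_n(\theta_t)-b_t^n,\qquad e_t^n=m_t^n-b_t^n,\qquad Q_t=\sum_n\frac{p_n}{a_n}\|e_t^n\|^2,$$

$$R_t=\Phi_t-F(\theta_t)-\langle g(\theta_t),y_t-\theta_t\rangle,$$

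and write $\|X\|_p^2=\sum_np_n\|X^n\|^2$.

**Lemma 4** (table error). *If every $\ell_n$ is convex and $\delta$-smooth, then $\|\Delta_t\|_p^2\le2\delta R_t$ and*

$$\mathbb E_tQ_{t+1}\le Q_t-\tfrac12\|e_t\|_p^2+\tfrac32\big(\|\Delta_t\|_p^2+\sigma^2(\theta_t)\big)+\frac{6r^2}{a^2}\big(\|\Delta_t\|_p^2+\delta^2h^2\,\mathbb E_t\|v_t\|^2\big).$$

**Theorem 2.** *Suppose that every $\ell_n$ is convex and $\delta$-smooth, that $F$ is $\nu$-strongly convex, and that $\sigma^2(\theta)\le\sigma_{\rm in}^2+\omega^2\|\theta-\theta^*\|^2$ for all $\theta$. Run Algorithm 1 with $k\in\{1,2\}$ and*

$$0<\rho\le\frac1{128}\min\left\{a,\ \sqrt{\frac{aB^{k/2}}\kappa},\ \frac1{\sqrt\kappa},\ \frac{B\nu^2}{\omega^2}\right\},$$

*where the last entry is omitted if $\omega=0$. Then, with $G_0=\sum_np_n\|g_n(\theta_0)\|^2$,*

$$\mathbb E\|\theta_t-\theta^*\|^2\le(1-\rho)^t\left(\frac{6(F(\theta_0)-F(\theta^*))}\nu+\frac{16\rho G_0}{\nu^2B}\right)+\frac{104\,\rho\,\sigma_{\rm in}^2}{\nu^2B}.$$

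At equal rates, this floor has the same form as that of Tondji et al. Their assumption of $\delta$-Lipschitz sample gradients permits $\omega^2=2\delta^2$ and $\sigma_{\rm in}^2=2\sigma^2(\theta^*)$. Under that assumption alone, the last entry of the minimum is $B/(2\kappa^2)$. If the in-cluster variance is uniformly bounded, that entry disappears.

**Corollary 1** (optimal rates). *For every cluster distribution with $N\ge2$, every $B\ge1$, every $\kappa>1$ and every $k\ge2$,*

$$\frac1{256}\le\frac{\rho_k}{\min\{Bp,\,B\sqrt{p/\kappa},\,1/\sqrt\kappa\}}\le4.$$

*Under either hypothesis of Theorem 1,*

$$\frac1{256}\le\frac{\rho_1}{\min\{B^{3/4}\sqrt{p/\kappa},\,1/\sqrt\kappa\}}\le400.$$

## 5. Conclusion and Perspectives

On ill-conditioned strongly convex problems without in-cluster noise, Discover with constant hyperparameters needs a batch of order $p^{-2/3}$ to reach the full-gradient accelerated rate with one momentum. With two momenta, order $p^{-1/2}$ is necessary and sufficient. Further buffers affect only constants.

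Theorem 1 concerns the mean-square error of the query points, for optimizers that see the table only through (1). It does not cover schedules or almost-sure rates. Nor does it cover variants that reweight the table average, or that interleave table and optimizer updates as the Discover-QHM and Discover-IGT rules of Tondji et al. do. We follow their displayed update rule, which uses the exact table average. Their pseudocode tracks that average by a recursion that can differ from it when $B>1$. We leave open whether a schedule can replace the second momentum.

## References

- Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.
- Assran, M. and Rabbat, M. On the convergence of Nesterov's accelerated gradient method in stochastic settings. *ICML*, 2020.
- Defazio, A., Bach, F., and Lacoste-Julien, S. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.
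- Driggs, D., Ehrhardt, M. J., and Schönlieb, C.-B. Accelerating variance-reduced stochastic gradient methods. *Mathematical Programming*, 2022. arXiv:1910.09494.
- Kidambi, R., Netrapalli, P., Jain, P., and Kakade, S. On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*, 2018.
- Kovalev, D., Horváth, S., and Richtárik, P. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.
- Kulunchakov, A. and Mairal, J. Estimate sequences for stochastic composite optimization: Variance reduction, acceleration, and robustness to noise. *JMLR*, 2020.
- Lan, G. and Zhou, Y. An optimal randomized incremental gradient method. *Mathematical Programming*, 2018a.
- Lan, G. and Zhou, Y. Random gradient extrapolation for distributed and stochastic optimization. *SIAM Journal on Optimization*, 2018b.
- Lucas, J., Sun, S., Zemel, R., and Grosse, R. Aggregated momentum: Stability through passive damping. *ICLR*, 2019.
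- Ma, J. and Yarats, D. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.
- Morwani, D., Vyas, N., Zhang, H., and Kakade, S. Connections between schedule-free optimizers, AdEMAMix, and accelerated SGD variants. arXiv:2502.02431, 2025.
- Morwani, D., Meterez, A., Nair, P., and Kakade, S. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Pagliardini, M., Ablin, P., and Grangier, D. The AdEMAMix optimizer: Better, faster, older. arXiv:2409.03137, 2024.
- Tondji, L., Kashubin, S., and Cisse, M. Variance reduction in deep learning: More momentum is all you need. arXiv:2111.11828, 2021.
- Valls, V., Wang, S., Jiang, Y., and Tassiulas, L. Accelerated convex optimization with stochastic gradients: Generalizing the strong-growth condition. arXiv:2207.11833, 2022.
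- Van Scoy, B., Freeman, R. A., and Lynch, K. M. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters*, 2018.
- Willems, J. C. and Blankenship, G. L. Frequency domain stability criteria for stochastic systems. *IEEE Transactions on Automatic Control*, 1971.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- Yarotsky, D. and Velikanov, M. SGD with memory: Fundamental properties and stochastic acceleration. arXiv preprint, 2024.
- Yuan, K., Ying, B., and Sayed, A. H. COVER: A cluster-based variance reduced method for online learning. *ICASSP*, 2019.
- Zhou, K. et al. Direct acceleration of SAGA using sampled negative momentum. *AISTATS*, 2019. arXiv:1806.11048.

## Appendix: Proofs

For a sequence $X$, write $\widehat X(x)=\sum_{t\ge0}X_tx^{-t}$, read as a formal series unless convergence is stated.

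### A.1 Proof of Proposition 1

On the space of square-summable sequences, let

$$\varphi(\theta)=\tfrac18\Big(\theta(1)^2+\sum_{i\ge1}\big(\theta(i)-\theta(i+1)\big)^2-2\theta(1)\Big).$$

This function is convex and $1$-smooth. For $\kappa'>1$, the minimizer of $(\kappa'-1)\varphi+\frac12\|\cdot\|^2$ has coordinates $\varrho^i$, where $\varrho=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$ (Nesterov, 2004, §2.1.4).

Take a set $S$ of clusters of total probability $q$, and let

$$\ell_n=\tfrac\nu2\|\cdot\|^2+\mathbf 1_{n\in S}(\delta-\nu)\varphi.$$

Then $\theta^*$ is the minimizer above with $\kappa'=1+q(\kappa-1)\ge q\kappa$.

Start at $\theta_0=0$, and let $T_t$ count the batches before round $t$ that meet $S$. By induction, the iterate, table and buffers entering round $t$ are supported on the first $T_t$ coordinates. Hence $\|\theta_t-\theta^*\|^2\ge\varrho^{2T_t}\|\theta^*\|^2$.

The variable $T_t$ is binomial with success probability $\pi_S\le\min\{1,Bq\}$, so $\mathbb E\varrho^{2T_t}=(1-\pi_S(1-\varrho^2))^t$. Every rate therefore satisfies

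$$\rho\le\pi_S(1-\varrho^2)\le\pi_S\min\{1,4/\sqrt{q\kappa}\}.$$

Apply this with $S$ equal to all clusters, and then with $S$ equal to one least likely cluster. ∎

### A.2 Proof of Lemma 1

On a scalar problem with $g(\theta)=\lambda\theta$, substituting $v_t=\lambda\theta_t+\xi_t$ into (4) gives

$$\chi_\lambda(x)\,\widehat\theta=x(x-\beta)\theta_0-\Gamma(x)\,\widehat\xi. \tag{6}$$

Take every $\ell_n=\lambda\theta^2/2$ and $\theta_0=1$. Since $|\mathbb E\theta_t|=O((1-\rho)^{t/2})$, the function $x(x-\beta)/\chi_\lambda(x)$ has no pole in $|x|>\sqrt{1-\rho}$. No nonzero root of $\chi_\lambda$ cancels, because $\chi_\lambda(\beta)=\lambda\Gamma(\beta)\ne0$ whenever $\beta\ne0$. This proves the bound on the roots $x_1,x_2$.

Put $D=D_\lambda$ and $c=\lambda\eta$. Then $\chi_\lambda=(x-1)^2+(D+c)(x-1)+c$, so

$$1-D=x_1x_2,\qquad c=(1-x_1)(1-x_2),\qquad 4-2D-c=(1+x_1)(1+x_2). \tag{7}$$

Thus $\rho\le D<2$, and both $c$ and $4-2D-c$ lie in $(0,4)$. Taking $\lambda=1$ gives $0<\eta<4$. Since $|1-x_i|\ge\rho/2$,

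$$\frac{D+c}c=\frac1{1-x_1}+\frac1{1-x_2}\le\frac4\rho.$$

Taking $\lambda=\nu$ gives $D_\nu\le4\eta/(\kappa\rho)$.

For the last claim, choose $n$ with $a_n=a$ and any $n'\ne n$. Start from the risks $\nu\theta^2/2$, add $p_{n'}\theta$ to $\ell_n$, and add $-p_n\theta$ to $\ell_{n'}$. Then $\theta^*=0$.

Take $\theta_0=0$. By (6), $\theta$ is a linear filter of the martingale differences $\xi$. The filter is nonzero because $\eta>0$. Hence $\mathbb E\theta_t=0$, and $\mathbb E\theta_{t+j}^2\ge C\,\mathbb E\xi_t^2$ for some fixed $j$ and $C>0$.

Taking expectations in (2) gives

$$\mathbb E(d_t^n-d_t^{n'})=p_{n'}(1-a)^t+p_n(1-a_{n'})^t\ge p_{n'}(1-a)^t.$$

By (5) and Jensen's inequality, $\mathbb E\xi_t^2$ is at least a positive constant times $(1-a)^{2t}$. Therefore $(1-a)^2\le1-\rho$, which gives $\rho\le2a$. ∎

### A.3 Proof of Lemma 2

Let $\ell_n(\theta)=\lambda_n\theta^2/2$, with $\lambda_n=1$ on $S$ and $\lambda_n=\nu$ elsewhere, and start at $\theta_0=1$. The mean curvature is $\lambda$.

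For a random sequence $X$, put $\|X\|_*^2=\sum_t\mathbb EX_t^2$. The assumed rate gives $\|\theta\|_*<\infty$. For $\gamma\in(0,1]$, define

$$\bar\theta_0^\gamma=0,\qquad\bar\theta_{t+1}^\gamma=(1-\gamma)\bar\theta_t^\gamma+\gamma\theta_t,\qquad J(\gamma)=\|\theta-\bar\theta^\gamma\|_*.$$

The filter from $\theta$ to $\theta-\bar\theta^\gamma$ is $(x-1)/(x-1+\gamma)$. It is stable, so $J(\gamma)<\infty$.

**Step 1: comparing a table entry with an exponential average.** Fix $n$. Put $\phi_t=m_t^n/\lambda_n$ and $\varepsilon_t=\phi_t-\bar\theta_t^{a_n}$, and let $I_t$ indicate that cluster $n$ is in batch $t$. Then

$$\varepsilon_{t+1}=(1-a_n)\varepsilon_t+\alpha_n(I_t-\pi_n)(\theta_t-\phi_t).$$

The indicator $I_t$ is independent of the past, and $\alpha_n^2\pi_n(1-\pi_n)=a_n(\alpha_n-a_n)\le\frac12a_n(2-a_n)$. Consequently,

$$\mathbb E\varepsilon_{t+1}^2\le(1-a_n)^2\,\mathbb E\varepsilon_t^2+\tfrac12a_n(2-a_n)\,\mathbb E(\theta_t-\phi_t)^2.$$

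Summing and using $\varepsilon_0=0$ gives

$$\sum_{t\le T}\mathbb E\varepsilon_t^2\le\frac12\sum_{t\le T}\mathbb E(\theta_t-\phi_t)^2.$$

Apply the triangle inequality to these finite sums and let $T\to\infty$. This places $\|\theta-\phi\|_*$ between $J(a_n)/(1+2^{-1/2})$ and $J(a_n)/(1-2^{-1/2})$. Since $d^n=\lambda_n(\theta-\phi)$,

$$0.58\,\lambda_nJ(a_n)\le\|d^n\|_*\le4\lambda_nJ(a_n). \tag{8}$$

In particular, (5) shows that $\|\xi\|_*<\infty$.

**Step 2: motion creates noise.** On the unit circle, $|x-1+a_{n'}|\ge a_{n'}$. Lemma 1 gives $a_{n'}\ge\rho/2$, so

$$\frac{|x-1+a_n|}{|x-1+a_{n'}|}\le1+\frac{|a_n-a_{n'}|}{a_{n'}}\le\max\Big\{2,\frac{a_n}{a_{n'}}\Big\}\le\frac2\rho.$$

Parseval's identity, applied pathwise, yields $J(a_{n'})\le(2/\rho)J(a_n)$. For $n\in S$ and $n'\notin S$, (8) now gives

$$\|d^n-d^{n'}\|_*\ge\Big(0.58-\frac8{\kappa\rho}\Big)J(a_n)\ge\tfrac12J(a_n).$$

Keep only these pairs in (5) and use $1-q\ge1/2$:

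$$B\|\xi\|_*^2\ge\frac18\sum_{n\in S}p_nJ(a_n)^2. \tag{9}$$

**Step 3: noise creates motion.** By (6), $\theta-\bar\theta^\gamma$ is the sum of a deterministic sequence with first term $1$ and a convolution $f*\xi$, where

$$\widehat f(x)=-\frac{\Gamma(x)(x-1)}{\chi_\lambda(x)(x-1+\gamma)}.$$

The $\xi_t$ are martingale differences, so

$$J(\gamma)^2\ge1+\|\xi\|_*^2\sum_jf_j^2. \tag{10}$$

The filter $f$ is stable by Lemma 1. Write $D=D_\lambda$ and $c=\lambda\eta$, and substitute $x=(1+s)/(1-s)$. Then

$$\widehat f=-\frac{2s\,\big(\eta+(\eta+2\zeta)s\big)(1-s)}{P(s)},\qquad P(s)=\big((4-2D-c)s^2+2Ds+c\big)\big((2-\gamma)s+\gamma\big).$$

On $s=i\Omega$, arc length on the unit circle is $2\,d\Omega/|1-s|^2$, and $|\eta+(\eta+2\zeta)s|\ge\eta$. By Parseval's identity,

$$\sum_jf_j^2\ge8\eta^2\cdot\frac1{2\pi}\int_{\mathbb R}\frac{\Omega^2\,d\Omega}{|P(i\Omega)|^2}.$$

We evaluate this standard integral. Write $P=\sum_{j=0}^3P_js^j$. By (7), both factors of $P$ have positive coefficients, so all its roots have negative real part.

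Let $\psi$ be the impulse response of $1/P$. It solves $\sum_jP_j\psi^{(j)}=0$ with $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1/P_3$. Put $E_j=\int_0^\infty(\psi^{(j)})^2$. By Plancherel's theorem, the normalized integral above equals $E_1$. Multiplying the differential equation by $\psi'$ and by $\psi''$, and integrating, gives

$$P_1E_1=P_3E_2,\qquad P_2E_2-P_0E_1=\frac1{2P_3}.$$

Hence $E_1=1/\big(2(P_1P_2-P_0P_3)\big)$. Expanding $P$,

$$P_1P_2-P_0P_3=2D\big((4-2D-c)\gamma^2+2D\gamma(2-\gamma)+c(2-\gamma)^2\big)\le8D(\gamma^2+\gamma D+c).$$

It follows that

$$\sum_jf_j^2\ge\frac{\eta^2}{2D(\gamma^2+\gamma D+c)}. \tag{11}$$

Finally, apply (10) and (11) with $\gamma=a_n\le A$ in (9):

$$B\|\xi\|_*^2\ge\frac q8+\frac{q\eta^2}{16D(A^2+AD+c)}\,\|\xi\|_*^2.$$

Since $\|\xi\|_*$ is finite, the coefficient of $\|\xi\|_*^2$ on the right is less than $B$. ∎

### A.4 Proof of Theorem 1

Put $U=B^{3/2}p$ and $C=400$, and suppose that $\rho>C\sqrt{U/\kappa}$. Lemma 1 gives

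$$X:=\eta/U\ge\kappa\rho^2/(4U)\ge C^2/4.$$

Because $D_\lambda$ is affine in $\lambda$, the curvature $\lambda=q+(1-q)\nu$ satisfies

$$D_\lambda=(1-q)D_\nu+qD_1\le D_\nu+2q. \tag{12}$$

**Case 1: $\kappa\ge B^{3/2}/p$.** Here $\rho\kappa\ge C\sqrt{U\kappa}\ge CB^{3/2}$, so Lemma 2 applies. Let $S$ be one least likely cluster, with $q=p$ and $A=Bp$. Since $\nu\le p$, we have $\lambda\le2p$. By Lemma 1 and (12),

$$D_\lambda\le\frac{4\eta}{CB^{3/2}}+2p=p\Big(\frac{4X}C+2\Big)\le\frac{5pX}C.$$

Lemma 2 gives

$$pX^2U^2\le\frac{80BpX}C\Big(B^2p^2+\frac{5Bp^2X}C+2pXU\Big).$$

Divide by $pXU^2$ and use $U^2=B^3p^2$:

$$X\le\frac{80}C\Big(1+\frac{5X}{CB}+\frac{2X}{\sqrt B}\Big)\le\frac{320}CX<X.$$

This is a contradiction.

**Case 2: all $p_n=1/N$ and $\kappa\ge N\sqrt B$.** Here $\rho\kappa\ge CB$, so Lemma 2 applies and $D_\nu\le4\eta/(CB)\le16/C$.

Let $q$ be the smallest multiple of $1/N$ that is at least $D_\nu/2$. Since $\lfloor N/2\rfloor/N\ge1/3$, we have $q\le1/2$. Also $q\ge\rho/2\ge\nu$, so $\lambda\le2q$, and (12) gives $D_\lambda\le4q$.

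Take any $S$ of probability $q$, and let $A=B/N$. Then $A\le U$, $BA^2=U^2$, and

$$Bq\le\frac{2\eta}C+U\le\frac{3\eta}C.$$

Lemma 2 gives $\eta^2\le64U^2+64(4U+2\eta)Bq$. Dividing by $\eta^2$ and using $X\ge40000$,

$$1\le\frac{64}{X^2}+\frac{192}C\Big(2+\frac4X\Big)<1.$$

This is again a contradiction. ∎

### A.5 Proof of Lemma 3

Both parameter choices satisfy $\rho\le r/2$ and $r\le1/2$. Translate so that $\theta_0=0$. Each of the sequences $z,y,u$ obeys a recursion

$$Y^i_{t+1}=(1-r_i)Y^i_t+r_i\theta_t-h_iv_t,$$

where $(r_z,r_y,r_u)=(\rho,r,1)$ and $(h_z,h_y,h_u)=(\tau h/\rho,\,rh,\,h)$. Therefore

$$\widehat Y^i-\widehat\theta=-\frac{(x-1)\widehat\theta+h_i\widehat v}{x-1+r_i}.$$

The coupling $\sum_ic_i(Y^i_t-\theta_t)=0$ gives $(x-1)\widehat\theta=-\Psi\widehat v$, where

$$\Psi=\frac{Z_1}{Z_0},\qquad Z_0=\sum_i\frac{c_i}{x-1+r_i},\qquad Z_1=\sum_i\frac{c_ih_i}{x-1+r_i}.$$

Exactly $k+1$ of the $c_i$ are nonzero, and these are positive. The function $Z_0$ has negative derivative between its poles. It therefore has exactly $k$ zeros, all simple: $\beta_1\in(1-r,1-\rho)$ and, if $k=2$, $\beta_2\in(0,1-r)$. Partial fractions give

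$$\Psi(x)=\mu_0+\sum_{j=1}^k\mu_j\frac{(1-\beta_j)x}{x-\beta_j},$$

which is the transform of (3).

It remains to check the signs. The value $\mu_0=\Psi(0)$ equals $h$ if $k=2$, and is a convex combination of $h_z$ and $h_y$ if $k=1$. In both cases it is positive.

For $j\ge1$, the weight $\mu_j$ has the sign of $-Z_1(\beta_j)$. Subtracting $rhZ_0(\beta_j)=0$ gives

$$Z_1(\beta_j)=(1-\rho)h\left(\frac{\tau-r}{\beta_j}-\frac{\tau-\rho r}{1-\rho-\beta_j}\right).$$

If $k=1$, then $\tau=r$ and this is negative. If $k=2$, then $r\le1/4$ and $\rho\le1/8$, so

$$Z_0(1/2)\ge1-\rho-4(c_z+c_y)\ge\tfrac78-\tfrac34>0.$$

Both zeros then exceed $1/2$. Thus $\beta_j>1-\rho-\beta_j>0$, and again $Z_1(\beta_j)<0$. ∎

### A.6 Proof of Lemma 4

The quantities $y_t$, $b_t^n$ and $\Phi_t$ are averages of $u_i$, $g_n(u_i)$ and $F(u_i)$ over $0\le i\le t$, all with the same weights. A convex $\delta$-smooth function satisfies

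$$\|g_n(u)-g_n(\theta)\|^2\le2\delta\big(\ell_n(u)-\ell_n(\theta)-\langle g_n(\theta),u-\theta\rangle\big)$$

(Nesterov, 2004, Theorem 2.1.5). Average this inequality over $i$ and $n$ at $(u,\theta)=(u_i,\theta_t)$. Jensen's inequality then gives $\|\Delta_t\|_p^2\le2\delta R_t$.

Next, condition on the past and on the labels in batch $t$. If cluster $n$ is present, its mean sample gradient has expectation $g_n(\theta_t)$ and variance at most $\sigma_n^2(\theta_t)$. Apply convexity of the squared norm to (2), then average over the labels:

$$\mathbb E_t\|m_{t+1}^n-b_t^n\|^2\le(1-a_n)\|e_t^n\|^2+a_n\big(\|\Delta_t^n\|^2+\sigma_n^2(\theta_t)\big).$$

Smoothness gives $\|b_{t+1}^n-b_t^n\|\le r(\|\Delta_t^n\|+\delta h\|v_t\|)$. Use Young's inequality with weights $1+a_n/2$ and $1+2/a_n\le3/a_n$ to obtain

$$\mathbb E_t\|e_{t+1}^n\|^2\le\Big(1-\frac{a_n}2\Big)\|e_t^n\|^2+\frac{3a_n}2\big(\|\Delta_t^n\|^2+\sigma_n^2(\theta_t)\big)+\frac{6r^2}{a_n}\big(\|\Delta_t^n\|^2+\delta^2h^2\,\mathbb E_t\|v_t\|^2\big).$$

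Multiply by $p_n/a_n$, use $a_n\ge a$, and sum over $n$. ∎

### A.7 Proof of Theorem 2

Translate so that $\theta^*=0$ and $F(\theta^*)=0$. Put $H=2\rho^2/\nu=\tau h$ and $K=1+r^2/a^2$.

**Parameter conditions.** We claim that

$$\rho\le\min\Big\{\frac a4,\frac r2\Big\},\qquad \delta h\le\frac12,\qquad\frac{KH\delta}B\le\frac r{384},\qquad\frac{13H\omega^2}B\le\frac{\rho\nu}4. \tag{13}$$

The first and last conditions follow directly from the bound on $\rho$. The middle two are equivalent to $\rho^2\kappa\le\tau/4$ and $\rho^2\kappa\le Br/(768K)$.

- For $k=1$, we have $\tau=r$, $K\le5B/4$ and $\rho^2\kappa\le r/8192$.
- For $k=2$, we have $\tau\ge1/2$, $Br/(768K)=Ba/3264$ and $\rho^2\kappa\le\min\{1,Ba\}/16384$.

So (13) holds in both cases.

**The optimizer.** Write $g=g(\theta_t)$. Strong convexity gives $\langle g,\theta_t\rangle\ge F(\theta_t)+\frac\nu2\|\theta_t\|^2$. Expanding the update of $z$ and using convexity of the squared norm,

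$$\frac\nu4\mathbb E_t\|z_{t+1}\|^2\le(1-\rho)\frac\nu4\|z_t\|^2-\rho F(\theta_t)-\frac{\rho\nu}4\|\theta_t\|^2-c_z\langle g,z_t-\theta_t\rangle+\frac H2\mathbb E_t\|v_t\|^2.$$

Let $Y_t=\mathbb E_t\|\xi_t\|^2-\frac34\mathbb E_t\|v_t\|^2$. Smoothness, the bound $\delta h\le1/2$ and the identity $\|g\|^2=\mathbb E_t\|v_t\|^2-\mathbb E_t\|\xi_t\|^2$ give $\mathbb E_tF(u_{t+1})\le F(\theta_t)+hY_t$. By the definition of $R_t$ and by convexity of $F$, respectively,

$$\begin{aligned}\mathbb E_t\Phi_{t+1}&\le(1-\rho)\Phi_t+\rho F(\theta_t)-(r-\rho)\big(\langle g,y_t-\theta_t\rangle+R_t\big)+rhY_t,\\ \mathbb E_tF(u_{t+1})&\le(1-\rho)F(u_t)+\rho F(\theta_t)-(1-\rho)\langle g,u_t-\theta_t\rangle+hY_t.\end{aligned}$$

Define $V_t=\frac\nu4\|z_t\|^2+w\Phi_t+(1-w)F(u_t)$, and add the three inequalities with weights $1$, $w$ and $1-w$. The terms $\rho F(\theta_t)$ cancel, and the inner products cancel by the definition of $\theta_t$. This leaves

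$$\mathbb E_tV_{t+1}\le(1-\rho)V_t-c_yR_t-\frac{\rho\nu}4\|\theta_t\|^2+H\,\mathbb E_t\|\xi_t\|^2-\frac H4\mathbb E_t\|v_t\|^2. \tag{14}$$

**Adding the table.** Since $d_t^n=\Delta_t^n-e_t^n$, (5) gives

$$B\,\mathbb E_t\|\xi_t\|^2\le2\|\Delta_t\|_p^2+2\|e_t\|_p^2+\sigma^2(\theta_t).$$

Let $W_t=V_t+(8H/B)Q_t$. Combining (14) with Lemma 4,

$$\begin{aligned}\mathbb E_tW_{t+1}\le{}&(1-\rho)V_t+\frac{8H}B\Big(Q_t-\frac14\|e_t\|_p^2\Big)+\Big(\frac{96KH\delta}B-c_y\Big)R_t\\&+H\Big(\frac{48K\delta^2h^2}B-\frac14\Big)\mathbb E_t\|v_t\|^2+\frac{13H}B\sigma^2(\theta_t)-\frac{\rho\nu}4\|\theta_t\|^2.\end{aligned}$$

We bound these terms using (13).

- Since $\|e_t\|_p^2\ge aQ_t$, we have $Q_t-\frac14\|e_t\|_p^2\le(1-\rho)Q_t$.
- Since $c_y\ge r/4$ and $R_t\ge0$, the term in $R_t$ is nonpositive.
- Since $\tau\ge r$, we have $K\delta h/B\le1/384$, so the term in $\|v_t\|^2$ is nonpositive.
- The last two terms total at most $13H\sigma_{\rm in}^2/B$.

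Thus $\mathbb E_tW_{t+1}\le(1-\rho)W_t+13H\sigma_{\rm in}^2/B$, and

$$\mathbb EW_t\le(1-\rho)^tW_0+\frac{26\rho\sigma_{\rm in}^2}{\nu B}.$$

The point $\theta_t$ is a convex combination of $z_t$, $y_t$ and, when $k=2$, $u_t$. Strong convexity and $\Phi_t\ge F(y_t)$ show that each of these has squared norm at most $4V_t/\nu$. Hence $\|\theta_t\|^2\le4W_t/\nu$.

Finally, $Q_0\le G_0/a$ and $\rho\le a/4$ give $W_0\le\frac32F(\theta_0)+4\rho G_0/(\nu B)$. Substituting these bounds proves the theorem. ∎

### A.8 Proof of Corollary 1

The upper bounds on the rates follow from Proposition 1 and Theorem 1.

For the lower bounds, take all $\alpha_n=1$, so that $a\ge1-e^{-Bp}\ge\frac12\min\{1,Bp\}$. By Theorem 2 with $\sigma_{\rm in}=\omega=0$ and Lemma 3,

$$\rho_2\ge\frac1{256}\min\Big\{Bp,\,B\sqrt{\frac p\kappa},\,\frac1{\sqrt\kappa}\Big\},\qquad\rho_1\ge\frac1{256}\min\Big\{Bp,\,B^{3/4}\sqrt{\frac p\kappa},\,\frac1{\sqrt\kappa}\Big\}.$$

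Extra buffers may be given zero weight, so $\rho_k\ge\rho_2$ for $k\ge2$. Under either hypothesis of Theorem 1 we have $\kappa\ge1/p$, so the entry $Bp$ can be dropped from the second minimum. ∎
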